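# The Value of Interaction in Decision Making: A Phase Transition at the Estimation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit with $n$ arms, interaction saves a factor of $\log n$ in samples. We determine how much interaction such savings can require in an arbitrary decision problem with $N$ models. Suppose that a batched learner may use $G$ times as many samples as a fully interactive one. When $G$ exceeds a constant multiple of $\log N$, the worst-case number of batches is $\Theta(\lceil\log N/\log G\rceil)$. Below this level it is $Ne^{-\Theta(G)}$, up to logarithmic factors. In particular, $\widetilde O(N)$ batches always suffice at overhead $1+\varepsilon$. For a fixed number $R$ of batches, the worst-case overhead is $\Theta(N^{1/R})$. Our algorithms reproduce the entire history of any interactive algorithm, with bounds that do not depend on the horizon, the actions or the noise.

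## 1 Introduction

A decision problem has $N$ models, one of which, $\theta\in[N]$, is true. Pulling an action $a$ returns an independent observation with law $P_{\theta,a}$. After its pulls the learner makes a decision, and each model specifies which decisions are correct. This covers best arm identification in structured bandits, active hypothesis testing, and episodic reinforcement learning, where an action is a policy. We take the action and observation sets to be finite, but no bound depends on their sizes.

An *interactive* algorithm sees each observation before choosing its next action. An *$R$-batch* algorithm submits at most $R$ lists of actions. The length and content of a list may depend on the outcomes of earlier lists.

Fix $\varepsilon\in(0,1/2]$. We study the quantity $R^\star(N,G)$, defined as the least positive integer $R$ with the following property:

> For every problem with at most $N$ models and every interactive algorithm with $t$ pulls, there is an $R$-batch algorithm with at most $Gt$ pulls whose success probability, under every model, is smaller by at most $\varepsilon$.

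We call $G$ the *overhead*. Our starting point is the work of Gu, Han and Qian (2025), who traced how interaction earns a factor of $\log n$ in the $n$-armed bandit with one good arm. Their case study leads to three general questions.

1. *How far apart are interactive and non-interactive learning?* They observe that the tight separation is largely unknown for general decision making. The function $R^\star$ describes the worst-case separation at every intermediate level of interaction.
2. *What does the estimation complexity measure?* The upper and lower bounds given by the decision-estimation coefficient (DEC) differ by an estimation complexity, which is $\log N$ for $N$ models (Foster et al., 2021, 2023; Chen et al., 2024). In the $n$-armed bandit this factor can be saved with about $\log^* n$ batches (Agarwal et al., 2017). One may hope that it is always this cheap.
3. *Does information control interaction?* It is natural to expect that a learner who has acquired little information has had few reasons to revise its plan.

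**Notation and terminology.** All logarithms are natural. Outside the appendix, constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\varepsilon$. We write $\mathrm{TV}$ for total variation and $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. A *simulator with error $\varepsilon$* for a target algorithm outputs a history whose law, under every model, is within $\varepsilon$ in total variation of the law of the target's history. It may also output "fail". Applying the target's decision rule to the output loses at most $\varepsilon$ in success probability. Upper bounds on $R^\star$ are called achievability results, and lower bounds are called converses.

### 1.1 Main results and discussions

**Theorem 1.1.** *There are constants $c,C,C_0>0$, depending only on $\varepsilon$, such that for all $N\ge2$:*

*(a) if $1+\varepsilon\le G\le C_0\log N$, then*
$$\frac{Ne^{-CG}}{\log^2N}\ \lesssim\ R^\star(N,G)\ \lesssim\ Ne^{-cG}\log^3N;$$

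*(b) if $G\ge C_0\log N$, then*
$$R^\star(N,G)\asymp\Big\lceil\frac{\log N}{\log G}\Big\rceil.$$

*Both upper bounds are attained by simulators.*

For few batches we also obtain the exact exponent.

**Theorem 1.2.** *For every $R\ge1$, every interactive algorithm has an $R$-batch simulator with error $\varepsilon$ and overhead $O(R(N^{1/R}+\log N))$. Conversely, if $G\ge 1$ and $R^\star(N,G)\le R$, then $G\gtrsim N^{1/R}/R$.*

As the number of batches grows, the worst-case overhead therefore passes through three regimes.

1. *Polynomial regime.* For fixed $R$, the overhead is $\Theta(N^{1/R})$. The largest possible gap between non-interactive and interactive learning is $\Theta(N)$.
2. *Plateau.* The overhead reaches $\Theta(\log N)$ with $O(\log N/\log\log N)$ batches. It is still $\Theta(\log N)$ with $N^{0.99}$ batches.
3. *Saturation.* With $O(N\log^3N)$ batches the overhead is $1+\varepsilon$, however large $t$ is.

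The estimation complexity is thus the height of the plateau. Any method that comes within $o(\log N)$ of the optimal sample complexity on every problem must sometimes use $N^{1-o(1)}$ batches. This happens even when the interactive learner acquires only $O(1)$ nats (Section 4.1).

The proofs rest on three ideas.

1. *A three-point inequality.* Of any two wrong models, at least one is refuted by the actions that the target would take under the other. Hence a batch of size $mt$, drawn from rollouts of the target, leaves only an $O(1/m)$ fraction of the previous weight on wrong models.
2. *Borrowing information.* To reach overhead $1+\varepsilon$, the simulator extracts observations from a Gaussian "reservoir" before pulling the corresponding actions. It then refills the reservoir with the real outcomes. The reservoir is so uninformative that it can be initialized without any data.
3. *A random tree code.* In the hard instance, the next useful arm is determined by the noise in the earlier observations. A batched learner cannot anticipate this noise.

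### 1.2 Related work

**Batched learning.** Trade-offs between batches and samples or regret are known for particular classes, including multi-armed bandits (Perchet et al., 2016; Agarwal et al., 2017; Gao et al., 2019) and linear bandits (Ruan et al., 2021). The closest general result is due to Ghuge, Gupta and Nagarajan (2021). For covering problems with $N$ scenarios and noiseless tests, they obtain overhead $N^{1/R}$ up to logarithmic factors, together with a nearly matching lower bound. Theorem 1.2 is the counterpart for arbitrary noise and arbitrary decisions, and its converse is standard pointer chasing. To our knowledge, the plateau and the horizon-free bound at overhead $1+\varepsilon$ are new.

**General interactive decision making.** The DEC framework studies sample complexity under unrestricted interaction. We use two tools familiar from that literature. Lemma 2.1 is a version of the subadditivity of the Hellinger distance (Jayram, 2009; Foster et al., 2024), and (2.3) is the tempered-posterior argument of Zhang (2006). We include short proofs of both.

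**Simulation of experiments.** Drafting a continuation and then checking it is the idea behind speculative decoding (Leviathan et al., 2023). Our reservoir resembles a catalyst for the Blackwell order (Mu et al., 2021) and an embezzling state (van Dam and Hayden, 2003). Tree codes originate with Schulman (1996).

### 1.3 Organization

Section 2 proves the achievability results, with the reservoir construction deferred to Appendix A. Section 3 proves the converses, first for large and then for small $G$. Section 4 discusses consequences and open questions.

## 2 Achievability

A simulator can draw the target's random seed itself, so we assume that the target is deterministic. Fix the true model $\theta$ and write
$$h_a(i)=\tfrac12\mathsf H^2(P_{i,a},P_{\theta,a})\in[0,1],\qquad \psi(r)=(1-r)_+^2.$$

**Lemma 2.1.** *Let $P,Q$ be laws of $(X_1,\dots,X_n)$ given by transition kernels. Let $h_s$ be half the squared Hellinger distance between the two conditional laws of $X_s$ given the past. Put $\rho_s=\sqrt{P(X_{\le s})/Q(X_{\le s})}$ and $\Lambda=\min\{1,\sum_sh_s\}$. Then:*

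*(a) $\mathbb E_Q\psi(\rho_\tau)\le2\,\mathbb E_Q\sum_{s\le\tau}h_s$ for every stopping time $\tau$, and $\mathrm{TV}(P,Q)^2\le4\,\mathbb E_Q\psi(\rho_n)$;*

*(b) $\frac1{12}\mathrm{TV}(P,Q)^2\le\mathbb E_Q\Lambda\le2\,\mathrm{TV}(P,Q)$.*

**Proof.** Step $s$ multiplies $\rho$ by a factor $\zeta\ge0$ with conditional moments $\mathbb E\zeta=1-h_s$ and $\mathbb E\zeta^2\le1$. For $r\le1$,
$$\mathbb E\psi(r\zeta)\le\mathbb E(1-r\zeta)^2\le\psi(r)+2h_s.$$
For $r>1$ the same bound follows from $\psi(r\zeta)\le\psi(\zeta)$. Also $\mathrm{TV}=\mathbb E(1-\rho_n^2)_+\le2\mathbb E(1-\rho_n)_+$. These facts give (a).

Let $\tau$ be the last time with $\sum_{s\le\tau}h_s\le1$. It is a stopping time because $h_s$ is predictable. Then $\mathbb E\psi(\rho_n)\le\mathbb E\psi(\rho_\tau)+Q(\tau<n)\le3\mathbb E\Lambda$, which gives the first inequality in (b).

The process $\rho_s\exp(\sum_{r\le s}h_r)$ is a supermartingale, so $\mathbb E[\rho_n(1+\Lambda)]\le1$. Hence
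$$\mathbb E\Lambda\le\mathbb E[\rho_n\Lambda]+\mathbb E(1-\rho_n)_+\le2\mathbb E(1-\rho_n)_+\le2\,\mathrm{TV}.\qquad\blacksquare$$

### 2.1 One batch of rollouts

A *window* consists of a history of the target and a length $\ell$. Let $\mathbb P_j$ be the law of the next $\ell$ steps under model $j$. Let $x_j(a)$ be the expected number of pulls of $a$ in those steps, and define
$$D_j(i)=\sum_ax_j(a)h_a(i).$$
This measures how well the actions taken under $j$ separate $i$ from the truth.

**Lemma 2.2 (Three-point inequality).** *For all models $i,j$,*
$$\mathrm{TV}(\mathbb P_i,\mathbb P_\theta)^2\le128\,\big(D_j(i)+D_i(j)\big).$$

**Proof.** Run the window under $\theta$, and let $\rho^i,\rho^j$ be the square-root likelihood ratios of $i,j$ against $\theta$. Let $\tau$ be the first time that one of them is at most $1/2$, or $\ell$ if this never happens.

Every step up to $\tau$ starts from a history where both $\mathbb P_i$ and $\mathbb P_j$ exceed $\mathbb P_\theta/4$. Thus $\mathbb E_\theta\sum_{s\le\tau}h_{a_s}(i)\le4D_j(i)$, and likewise with $i,j$ exchanged. By Lemma 2.1(a),
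$$\mathbb E_\theta[\psi(\rho^i_\tau)+\psi(\rho^j_\tau)]\le8\big(D_j(i)+D_i(j)\big).$$
If $\tau<\ell$, the sum inside the expectation is at least $1/4$. So it is always at least $\psi(\rho^i_\ell)/4$, and the second part of Lemma 2.1(a) finishes the proof. ∎

The simulator gives each model a *weight* $w_i$, the square root of its likelihood on all real pulls so far. For the analysis we rescale so that $w_\theta=1$. Write $W(F)=\sum_{i\in F}w_i$ and $W=W([N])$. Initially $W=N$, and always $W\ge1$.

Given an integer $m$ and a distribution $\lambda$ on models, a *rollout batch* pulls $m\ell$ actions drawn independently from $\frac1\ell\sum_j\lambda_jx_j$. If $w'$ denotes the weights after the batch, then
$$\mathbb Ew_i'=w_i\big(1-V(i)/\ell\big)^{m\ell}\le w_ie^{-mV(i)},\qquad V(i)=\sum_j\lambda_jD_j(i).\tag{2.1}$$
Call $i$ *$\alpha$-far* if $\mathrm{TV}(\mathbb P_i,\mathbb P_\theta)>\alpha$.

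**Lemma 2.3.** *If $\lambda=w/W$ and $F$ is the set of $\alpha$-far models, then $\mathbb EW'(F)\le\frac{256}{m\alpha^2}W$.*

**Proof.** Let $F_v=\{i\in F:V(i)\le v\}$. Symmetrizing and applying Lemma 2.2 gives
$$v\,\lambda(F_v)\ge\sum_{i,j\in F_v}\lambda_i\lambda_jD_j(i)\ge\frac{\alpha^2}{256}\lambda(F_v)^2.$$
So $\lambda(F_v)\le256v/\alpha^2$, and
$$\sum_{i\in F}\lambda_ie^{-mV(i)}=\int_0^\infty me^{-mv}\lambda(F_v)\,dv\le\frac{256}{m\alpha^2}.\qquad\blacksquare$$

### 2.2 Achievability for large $G$

Set $m=\lfloor\varepsilon G/144\rfloor$ and $L=\lceil\log N/\log m\rceil$. If $t\le L$, we run the target itself. Otherwise we run Algorithm 1 with $\ell=\lceil t/L\rceil\le2t/L$.

**Algorithm 1.** Start with the empty history $g$. While $|g|<t$, take the window at $g$ of length $\min\{\ell,t-|g|\}$ and perform one *round*:

1. Run a rollout batch with $\lambda=w/W$. Draw $j$ in proportion to the new weights.
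2. Run a rollout batch with $\lambda$ concentrated on $j$. Draw $i$ in proportion to the new weights.
3. Without pulling, generate a continuation $g'$ one step at a time from model $i$. Stop at the end of the window, or as soon as $\mathbb P_i(g')>2\mathbb P_j(g')$. Append $g'$ to $g$.

Each round adds at least one step, so the algorithm terminates. Let $X_b$ be the factor by which batch $b$ multiplies $W$. Its conditional mean is at most one, so $\log(1/X_b)$ has nonnegative conditional mean. Since $W\ge1$,
$$\mathbb E\sum_b\log(1/X_b)\le\log N.\tag{2.2}$$

**Accuracy.** Consider the batch in step 2, with weights $w$ before it and $w'$ after it. Jensen's inequality gives
$$\sum_i\frac{w_i'}{W'}\,mD_j(i)\le\log\sum_i\frac{w_i'}{W}e^{mD_j(i)}+\log\frac W{W'}.\tag{2.3}$$
By (2.1), the first term on the right has nonpositive expectation.

In step 3, each observation is generated at a history with $\mathbb P_i\le2\mathbb P_j$. Given $i,j$, the expected sum of $h_a(i)$ over the generated steps is therefore at most $2D_j(i)$. By (2.2) and (2.3), the expected sum over the whole run is at most $2\log N/m$.

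Now compare the run with an ideal one in which step 3 draws its observations from $\theta$ and everything else is unchanged. The ideal output has exactly the target's law. By Lemma 2.1(b), with $Q$ the actual run, the two outputs differ by at most $\sqrt{24\log N/m}$ in total variation. This is at most $\varepsilon/2$ when $C_0$ is large.

**Number of batches.** Put $k=m^{1/4}$, and call batch $b$ *informative* if $X_b<1/k$. The function $\log(1/x)+x-1$ is nonnegative, and exceeds $\log k-1$ for $x<1/k$. By (2.2), the expected number of informative batches is at most $\log N/(\log k-1)\le8L$.

Take $\alpha=1/16$ and condition on the start of a round. If neither of its batches is informative, the total weight stays at least $k^{-2}$ times its starting value. By Lemma 2.3 and (2.1), the probability that this happens and that $i$ or $j$ is $\alpha$-far is at most $512k^2/(m\alpha^2)$. This is at most $1/4$ when $C_0$ is large.

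Suppose that neither $i$ nor $j$ is $\alpha$-far. The event $E$ that step 3 stops early satisfies $\mathbb P_i(E)\ge2\mathbb P_j(E)$. Hence $\mathbb P_i(E)\le2\,\mathrm{TV}(\mathbb P_i,\mathbb P_j)\le1/4$.

So with conditional probability at least $1/2$, a round completes its window or contains an informative batch. At most $L$ windows are completed, and the expected number of rounds is at most $18L$.

We output "fail" if more than $36L/\varepsilon$ rounds are needed, which adds at most $\varepsilon/2$ to the error. The simulator uses $O(L)$ batches and at most $144mt/\varepsilon\le Gt$ pulls. This proves the upper bound in Theorem 1.1(b).

### 2.3 A fixed number of batches

From now on the window is the whole horizon. Run $K$ rollout batches with $\lambda=w/W$. After batch $b$, draw a *candidate* $j_b$ in proportion to the weights. Conditioned on the past, the mean of $W_b\mathbf 1\{j_b\in F\}$ equals the mean of $W_b(F)$. Iterating Lemma 2.3 gives
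$$\mathbb E\big[W_K\,\mathbf 1\{j_1,\dots,j_K\text{ are all }\alpha\text{-far}\}\big]\le N\Big(\frac{256}{m\alpha^2}\Big)^K.\tag{2.4}$$

To prove the achievability in Theorem 1.2, let $\alpha$ be a small constant, $K=R$, and $m=\lceil256\alpha^{-3}N^{1/R}\rceil$. Since $W_K\ge1$, with probability at least $1-\alpha$ some candidate is not $\alpha$-far. It remains to select a good model without another batch.

For each $b<R$, add to batch $b+1$ a further $m't$ actions drawn from $x_{j_b}/t$, where $m'=\lceil2\alpha^{-1}\log(N/\alpha)\rceil$. These extra pulls do not enter the weights. Let $L_i$ be their joint likelihood under $i$, and put
$$\mathcal V=\{i:L_i\ge(\alpha/N)\max_jL_j\}.$$
Both $\sum_iL_i/L_\theta$ and $\sum_i\sqrt{L_i/L_\theta}\,\exp\big(m'\sum_{b<R}D_{j_b}(i)\big)$ have mean at most $N$. By Markov's inequality, with probability at least $1-2\alpha$ we have $\theta\in\mathcal V$ and $D_{j_b}(i)\le\alpha$ for all $i\in\mathcal V$ and $b<R$.

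If some $i\in\mathcal V$ and $b<R$ satisfy $\mathrm{TV}(\mathbb P_i,\mathbb P_{j_b})\le\alpha$, output a sample from $\mathbb P_i$. With $\Lambda=\min\{1,\sum_sh_{a_s}(i)\}$ we have $\mathbb E_i\Lambda\le\alpha+D_{j_b}(i)\le2\alpha$. Lemma 2.1(b) then gives $\mathrm{TV}(\mathbb P_i,\mathbb P_\theta)\le\sqrt{24\alpha}$.

Otherwise, output a sample from $\mathbb P_{j_R}$. Since $\theta\in\mathcal V$, the first $R-1$ candidates are $\alpha$-far, so $j_R$ is not.

The error is at most $3\alpha+\sqrt{24\alpha}\le\varepsilon$ for small $\alpha$, and the overhead is at most $R(m+m')$.

### 2.4 Achievability for small $G$

The following result is proved in Appendix A.

**Theorem 2.4.** *For $\alpha\in(0,1/2]$, every algorithm with $t$ pulls has a simulator with error $\alpha$, at most $(1+\alpha)t$ pulls, and $O(\alpha^{-4}N\log^3(N/\alpha))$ batches. Unless the simulator fails, the actions whose outcomes it reads are exactly the actions in its output.*

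This gives the upper bound in Theorem 1.1(a) for bounded $G$. For larger $G$ we first shrink the class. Fix a small constant $\alpha$, and take $m=\lceil512/\alpha^2\rceil$ and $K=\lfloor(G-2)/m\rfloor$ in (2.4). Let $\mathcal L$ consist of the $K$ candidates and the $M=\lceil N2^{-K}/\alpha\rceil$ models of largest weight (all models if $M\ge N$).

If $\theta\notin\mathcal L$, then $W_K\ge M$. So with probability at least $1-\alpha$, the list contains a model $i$ that is not $\alpha$-far.

Now run the simulator of Theorem 2.4 for the class $\mathcal L$. The true model need not belong to this class, so we compare the runs under $\theta$ and $i$. For an output history let $\Lambda=\min\{1,\sum_sh_{a_s}(i)\}$, and let $\Lambda=1$ for "fail".

Under model $i$, the output has $\mathbb E\Lambda\le\alpha+\mathbb E_{\mathbb P_i}\Lambda\le3\alpha$ by Lemma 2.1(b). Apply the other half of that lemma to the sequence of outcomes that the simulator reads, conditionally on its internal randomness. The outputs under $\theta$ and $i$ differ by at most $6\sqrt\alpha$. The total error is at most $3\alpha+6\sqrt\alpha\le\varepsilon$.

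The overhead is at most $Km+2\le G$, and the number of batches is $O((N2^{-K}+K)\log^3N)$. For $G\le C_0\log N$ and small enough $c$, this is $O(Ne^{-cG}\log^3N)$.

## 3 Converse

Both converses bound the average success probability under a uniform prior. We may therefore assume that the batched learner is deterministic.

### 3.1 Converse for large $G$

We may assume $N\ge8$. Let $k=\lfloor(N/8)^{1/R}\rfloor$. A model is a string $x\in[k]^R\times[8]$, and the correct decision is $x_{R+1}$. An action is a string $v\in[k]^j$ with $0\le j\le R$. It returns $x_{j+1}$ if $v=x_{\le j}$, and a blank otherwise. An interactive learner always succeeds with $t=R+1$ pulls.

Run an $R$-batch learner in a modified environment, where in batch $b$ every action of length at least $b$ returns a blank. The actions of batch $b$ then depend only on $x_{<b}$, and the decision depends only on $x_{\le R}$. Each forced blank is wrong with probability at most $1/k$. The success probability in the true environment is thus at most $G(R+1)/k+1/8$.

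If $R^\star(N,G)\le R$, this quantity must be at least $1/2$, which forces $N^{1/R}\le100GR$. This proves the converse in Theorem 1.2. For $G\ge\log N$, it shows that either $R>\log N$ or $R\ge\log N/\log(100G^2)$. The lower bound in Theorem 1.1(b) follows.

### 3.2 Converse for small $G$

Let $d=\lfloor Ne^{-C_1G}/\log N\rfloor$ for a large absolute constant $C_1$. The claim is trivial unless $d\ge1600$, in which case also $G\le\log N$. Set
$$\Delta=20/\sqrt d,\qquad u=\lfloor Gd\rfloor,\qquad\delta=10^{-6}/G,\qquad q=\max\{u^2,\lceil16^{4/\delta}\rceil\}.$$
Note that $\log q\lesssim\log N$. A *node* is a string over $\{\pm1\}$ of length less than $d$. A *subtree* is a prefix-closed set of nodes.

**Lemma 3.1.** *The nodes can be labeled by $[q]$ so that the following holds for every set $U$ of at most $u$ labels. Every subtree in which at least a $\delta$ fraction of the nodes have labels in $U$ has fewer than $4u/\delta$ nodes.*

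**Proof.** Choose the labels independently and uniformly. It suffices to treat $|U|=u$. There are at most $4^s$ subtrees with $s$ nodes. For a given $U$, each has the stated density with probability at most $2^s(u/q)^{\delta s}\le2^sq^{-\delta s/2}$. The total failure probability is at most
$$\sum_{s\ge4u/\delta}q^u8^sq^{-\delta s/2}\le\sum_{s\ge4u/\delta}2^{-s}<1.\qquad\blacksquare$$

**The instance.** There is one arm for each pair (depth, label), and $a(v)$ denotes the arm of node $v$. A model assigns a sign $\theta_a$ to each arm. Pulling $a$ returns a random sign with mean $\Delta\theta_a$. A decision is a path $z\in\{\pm1\}^d$, and it is correct if
$$S_\theta(z):=\sum_{j=1}^dz_j\,\theta_{a(z_{<j})}\ge\frac{\Delta d}2.$$

An interactive learner starts at the root, pulls the arm of its current node, and moves to the child named by the outcome. The terms of $S_\theta$ are then independent signs with mean $\Delta$. By Chebyshev's inequality, this learner succeeds with probability at least $0.99$ under every model, using $t=d$ pulls.

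We first analyze batched learners when all signs are independent, and then pass to a class of $N$ models.

**Lemma 3.2.** *Let the signs $\theta_a$ be independent and uniform. For a small absolute constant $c_1$, every algorithm with at most $u$ pulls and $R\le c_1d/(G\log N)$ batches succeeds with probability at most $0.08$.*

**Proof.** Given the history, the signs are independent. The posterior mean of $\theta_a$ is $m_a=\tanh(\beta Y_a)$, where $Y_a$ is the sum of the outcomes of arm $a$ and $\beta=\operatorname{artanh}\Delta\le2\Delta$. Each $m_a$ is a martingale, and a pull changes only one of them, by at most $\beta$. Write $m_a^b$ for the value after batch $b$.

Call a node *$b$-marked* if its label occurs among the arms in batches $1,\dots,b$. A *branch* of a subtree $\mathcal C$ is a downward path of nodes outside $\mathcal C$ whose union with $\mathcal C$ is again a subtree.

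Let $\mathcal C_0=\emptyset$. Obtain $\mathcal C_b$ from $\mathcal C_{b-1}$ by repeatedly adding a branch in which more than a $\delta$ fraction of the nodes are $b$-marked, until none remains. Then $\mathcal C_b$ is determined before the outcomes of batch $b$ are seen. Lemma 3.1 gives $|\mathcal C_b|<4u/\delta$.

For a path $z$, put $a_j=a(z_{<j})$. Let $b_j$ be the first $b$ with $z_{<j}\in\mathcal C_b$, or $R+1$ if there is none. The posterior mean of $S_\theta(z)$ is
$$\mu(z)=\sum_{b=1}^R\ \sum_{j:\,z_{<j}\in\mathcal C_b}z_j\big(m^b_{a_j}-m^{b-1}_{a_j}\big)+\sum_{j=1}^dz_j\,m_{a_j}^{b_j-1}.\tag{3.1}$$

For fixed $b$, the inner sum depends on $z$ only through the place where $z$ leaves $\mathcal C_b$. There are at most $|\mathcal C_b|+1=N^{O(1)}$ such places. For each, the sum is a martingale over the $n_b$ pulls of the batch, with increments at most $\beta$. By Azuma's inequality, the conditional expectation of its largest absolute value is $O(\beta\sqrt{n_b\log N})$. Summing over batches gives $O(\beta\sqrt{Ru\log N})$, which is at most $0.004\Delta d$ for small $c_1$.

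The nodes of $z$ with $b_j=b$ form a branch of $\mathcal C_{b-1}$, so at most a $\delta$ fraction of them are $(b-1)$-marked. An unmarked node contributes zero to the last sum in (3.1). That sum therefore has at most $\delta d$ nonzero terms, and they involve distinct arms. By the Cauchy–Schwarz and Doob inequalities, the expectation of its largest absolute value is at most
$$\Big(\delta d\ \mathbb E\sum_a\max_b(m_a^b)^2\Big)^{1/2}\le2\beta\sqrt{\delta du}\le0.004\Delta d.$$

Thus the learner's output $\hat z$ has $\mu(\hat z)\ge\Delta d/4$ with probability at most $0.032$. Given the history, $S_\theta(\hat z)$ has variance at most $d$. It exceeds its mean by $\Delta d/4$ or more with probability at most $0.04$. ∎

**Passing to $N$ models.** Let $\mathbb E_0$ denote expectation when all outcomes are fair signs. A history $g$ has likelihood ratio $L_\theta(g)=\prod_s(1+\Delta y_s\theta_{a_s})$, and $\mathbb E_0L_\theta^2\le(1+\Delta^2)^u\le e^{400G}$. Put $\Gamma=100e^{400G}$ and
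$$f_{g,z}(\theta)=\min\{L_\theta(g),\Gamma\}\,\mathbf 1\{z\text{ is correct for }\theta\}.$$
For every algorithm with at most $u$ pulls, the success probability under $\theta$ lies between $\mathbb E_0f_{g,\hat z}(\theta)$ and $\mathbb E_0f_{g,\hat z}(\theta)+0.01$.

Draw $N$ models independently and uniformly. There are $\exp(O(Gd\log N))$ pairs $(g,z)$. By Hoeffding's inequality, the average of a given $f_{g,z}$ over the sample exceeds its mean by $0.01$ with probability at most $\exp(-2\cdot10^{-4}N/\Gamma^2)$. For large $C_1$, some sample avoids all these events.

On this class, every algorithm covered by Lemma 3.2 has average success probability at most $0.1$. Hence
$$R^\star(N,G)>\frac{c_1d}{G\log N}\gtrsim\frac{Ne^{-CG}}{\log^2N},$$
which completes the proof of Theorem 1.1.

## 4 Discussions

### 4.1 Interaction without information

In Section 3.2, each outcome has Kullback–Leibler divergence at most $\Delta^2$ from a fair sign. Under every prior, the history $\mathcal H_t$ of any algorithm with $t=d$ pulls therefore satisfies
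$$I(\theta;\mathcal H_t)\le d\Delta^2=400.$$
Yet matching the interactive learner at overhead $o(\log N)$ takes $N^{1-o(1)}$ batches. Gu, Han and Qian showed that optimal learning can be decoupled from information gain. The same is true of the amount of interaction: at constant overhead, no function of the acquired information bounds the number of batches.

### 4.2 Bandits and infinite classes

The lower bound in Theorem 1.1(a) also holds for finding a best arm in a structured Bernoulli bandit. Read the signs as rewards in $\{0,1\}$. Add one arm per path $z$, with mean $0.9$ if $z$ is incorrect and slightly more if it is correct. The best arms are then the correct paths. If the margin is small enough, it changes the law of any $u$ pulls by less than $0.01$.

The achievability results extend to an infinite class that has an $N$-point net of radius $O(\varepsilon^2/(Gt))$ in $\max_a\mathsf H^2$. Indeed, by Lemma 2.1(b), moving the true model to the net changes both the target's and the simulator's output by $O(\varepsilon)$.

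### 4.3 Open questions

We have not determined the constants in the exponent of Theorem 1.1(a), so the transition is located only up to a constant factor in $G$. The hard instance has polynomially many informative arms but exponentially many decisions. Do polylogarithmically many batches suffice at constant overhead when both numbers are polynomial in $N$? Finally, our overhead counts pulls. A corresponding theorem for cumulative regret would have to control the cost of rollouts under wrong models.

## Appendix A: Achievability with Overhead Close to One

We prove Theorem 2.4 with error $O(\alpha)$, which suffices after rescaling $\alpha$. Constants in this appendix are absolute, and $|\cdot|$ is the Euclidean norm on vectors. Set
$$D=\lceil C_2\log(N/\alpha)\rceil,\qquad\eta=c_2\alpha/D,$$
where $c_2$ is chosen small and then $C_2$ large.

### A.1 Cutting the history into segments

Model $i$ *survives* at a history if $\mathbb P_i(g)>\frac\alpha N\sum_j\mathbb P_j(g)$ for each of its prefixes $g$. By Ville's inequality, the true model survives to the end with probability at least $1-\alpha$.

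While $i$ survives, its square-root likelihood ratio $\rho$ against $\theta$ exceeds $\sqrt{\alpha/N}$. Let $\Sigma_i$ be the sum of $h_a(i)$ over the steps that start with $i$ surviving. Ville's inequality for the supermartingale $\rho\exp(\sum h_a(i))$ gives $\mathbb P_\theta(\Sigma_i>x+1)\le\sqrt{N/\alpha}\,e^{-x}$. Hence $\mathbb E_\theta\Sigma_i\lesssim\log(N/\alpha)$.

Consider a history with survivor set $S\ne\emptyset$ and next action $a$. Define
$$\bar P=\frac1{|S|}\sum_{i\in S}P_{i,a},\qquad r_i(y)=\sqrt{\frac{P_{i,a}(y)}{\bar P(y)}}-1\quad(i\in S),\qquad v=\mathbb E_{\bar P}|r|^2.$$
The triangle inequality and convexity give $v=\sum_{i\in S}\mathsf H^2(P_{i,a},\bar P)\le8\sum_{i\in S}h_a(i)$. Summing along the target's history,
$$\mathbb E_\theta\sum v\lesssim N\log(N/\alpha).\tag{A.1}$$

Call the step *heavy* if $v>\eta^2/2$. At any other step, an observation $y$ is *small* if $\bar P(y)>0$ and $|r(y)|\le\eta$, and is a *jump* otherwise. For $\theta\in S$, the probability of a jump is
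$$\mathbb E_{\bar P}\big[(1+r_\theta)^2\mathbf 1\{|r|>\eta\}\big]\le4v/\eta^2.\tag{A.2}$$

Given an integer $B$, we cut the history into *segments*. A heavy step is a segment by itself. Any other segment ends as soon as one of the following occurs:

- a jump is observed, or the survivor set changes;
- the sum of $v$ over the segment reaches $\eta^2$;
- the segment has $B$ steps, or the horizon is reached;
- the next step is heavy.

Along such a segment, $\sum v\le2\eta^2$.

Call a segment *short* if it has fewer than $B$ steps. By (A.1), (A.2) and Markov's inequality, there is a number $J=O(ND^3/\alpha^3)$, independent of $B$, with the following property. With probability at least $1-2\alpha$, the true model survives to the end and there are at most $J$ short segments. Call such a history *regular*. Setting $B=\lceil\alpha t/J\rceil$, a regular history has at most $2J/\alpha$ segments.

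At a non-heavy step, let $Q_i$ and $\bar Q$ be $P_{i,a}$ and $\bar P$ conditioned on a small observation. Define $\xi(y)\in\mathbb R^N$ by $\xi_i=\log(Q_i/\bar Q)$ for $i\in S$, and $\xi_i=0$ otherwise. For $\theta\in S$ we claim that
$$|\xi|\le12\eta,\qquad\mathbb E_{Q_\theta}|\xi|^2\lesssim v,\qquad|\mathbb E_{Q_\theta}\xi|\lesssim v.\tag{A.3}$$

To see this, put $f_i=2r_i+r_i^2$, so that $|f|\le3|r|$ on small observations. Then $\xi_i=\log(1+f_i)-\log(1+\mathbb E_{\bar Q}f_i)$, which gives $|\xi|\le2|f-\mathbb E_{\bar Q}f|$. Small observations have $\bar P$-probability at least $1/2$, and $Q_\theta=e^{\xi_\theta}\bar Q$. The first two bounds follow. For the third, $\mathbb E_{\bar Q}e^{\xi_i}=1$ implies $|\mathbb E_{\bar Q}\xi_i|\le\mathbb E_{\bar Q}\xi_i^2$. Passing from $\bar Q$ to $Q_\theta$ moves the mean by at most $\mathbb E_{\bar Q}[|e^{\xi_\theta}-1|\,|\xi|]\lesssim v$.

### A.2 The reservoir

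Let $\gamma$ be the density of $\mathcal N(-\frac{\alpha^2}2\mathbf 1,\alpha^2I_N)$. For a function $f$ on $\mathbb R^N$, write $f^\theta(z)=e^{z_\theta}f(z)$. Then $\gamma^\theta$ is the same Gaussian shifted by $\alpha^2$ in coordinate $\theta$, and $\mathrm{TV}(\gamma,\gamma^\theta)\le\alpha$.

The simulator keeps a vector $Z\in\mathbb R^N$, initially drawn from $\gamma$. At a one-time cost of $\alpha$ in the error, we may assume that $Z\sim\gamma^\theta$.

Fix the start of a non-heavy segment at which $\theta$ survives. Its *draft tree* consists of the sequences of small observations that the segment can produce. Each internal node $s$ has its own $\bar Q_s$, $Q_{\theta,s}$, $\xi_s$ and $v_s$. Define the commuting operators
$$M_sf(z)=\mathbb E_{y\sim\bar Q_s}f(z-\xi_s(y)),\qquad A_s=I-M_s.$$
Let $M_s^\theta$ and $A_s^\theta$ be the same operators with $Q_{\theta,s}$ in place of $\bar Q_s$. Then $(M_sf)^\theta=M_s^\theta f^\theta$.

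For a node $s$ with strict ancestors $s_1,\dots,s_n$, we would like to deconvolve $\gamma$ by $M_{s_1}\cdots M_{s_n}$. We use the truncated series
$$\gamma_s=\sum_{k=0}^{D-1}\mathsf c_k(A_{s_1},\dots,A_{s_n})\,\gamma,$$
where $\mathsf c_k$ is the sum of all monomials of degree $k$. At the root, $\gamma_s=\gamma$. The function $\gamma_{sy}$ is the same for all children $sy$ of $s$, so we can define the defect
$$e_s=\gamma_s-M_s\gamma_{sy}.$$

**Lemma A.1.** *For every node $s$, the negative part of $\gamma_s^\theta$ has integral at most $3^{-D}$. Along every root-to-leaf path, $\sum_s\|e_s^\theta\|_1\le3^{-D}$.*

**Proof.** Write $\|f\|_*=\|f/\gamma^\theta\|_{L^D(\gamma^\theta)}$, which is at least $\|f\|_1$. We first show that for any $1\le k\le D$ internal nodes, with repetitions allowed,
$$\|A_{s_1}^\theta\cdots A_{s_k}^\theta\gamma^\theta\|_*\le\prod_{j=1}^k\frac{v_{s_j}}{8\eta^2}.\tag{A.4}$$

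Change coordinates so that $\gamma^\theta$ becomes the standard Gaussian density $\varphi$. The shifts become $X=\xi/\alpha$, with $|X|\le1/D$ for small $c_2$. Taylor's formula gives
$$f(z)-\mathbb Ef(z-X)=\partial_{\mathbb EX}f(z)-\mathbb E\int_0^1(1-\sigma)\,\partial_X^2f(z-\sigma X)\,d\sigma.$$
By (A.3), $A_s^\theta$ is thus a signed mixture, of total mass $O(v_s/\alpha^2)$, of elementary operators. Each of these translates by at most $1/D$ and differentiates once or twice along a unit vector.

Applying $k$ elementary operators to $\varphi$ gives $H(z-x)\varphi(z-x)$, where $|x|\le k/D$. Here $H$ is, up to sign, a Wick product of $n\le2k$ unit linear forms, so $\|H\|_{L^2(\varphi)}\le\sqrt{n!}$. Gaussian hypercontractivity states that $\|H\|_{L^p(\varphi)}\le(p-1)^{n/2}\|H\|_{L^2(\varphi)}$ for $p\ge2$ and polynomials of degree $n$ (Janson, 1997, Chapter 5). Hence $\|H\|_{L^{2D}(\varphi)}\le(2D)^{2k}$.

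For $Y\sim\varphi$, a change of variables and the Cauchy–Schwarz inequality give
$$\|H(\cdot-x)\varphi(\cdot-x)\|_*^D=\mathbb E\Big[|H(Y)|^De^{(D-1)(\langle x,Y\rangle+|x|^2/2)}\Big]\le\|H\|_{L^{2D}(\varphi)}^De^{D^2|x|^2}.$$
The norm is therefore at most $(4eD^2)^k$. This proves (A.4) for small $c_2$.

Since $\sum v_s/(8\eta^2)\le1/4$ along every path, (A.4) yields
$$\|\gamma_s^\theta-\gamma^\theta\|_*\le\sum_{k\ge1}4^{-k}=\tfrac13.$$
The first claim follows from the inequality $(1+x)_-\le|x|^D$.

For the second claim, let $s_1,s_2,\dots$ be the internal nodes of a path, and write $A_j=A_{s_j}$. The recursion
$$\mathsf c_k(A_1,\dots,A_n)=\mathsf c_k(A_1,\dots,A_{n-1})+A_n\mathsf c_{k-1}(A_1,\dots,A_n)$$
gives $e_{s_n}=A_n\mathsf c_{D-1}(A_1,\dots,A_n)\gamma$. Each monomial of degree $D$ occurs in exactly one defect along the path. By (A.4), the norms of the defects sum to at most $4^{-D}$. ∎

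### A.3 Simulating one segment

For a node $s$, let $\bar Q(s)$ and $Q_\theta(s)$ be the products of the conditional probabilities along its path. Let $\xi(s)$ be the sum of the corresponding vectors. Define
$$\pi(s,z)=\bar Q(s)\,\gamma_s(z-\xi(s)).$$

A heavy step is simulated by a batch of one real pull, leaving $Z$ unchanged. Every other segment is simulated as follows.

**Algorithm 2.**

1. *Borrow.* Draw a leaf of the draft tree with probability proportional to $\pi(\cdot,Z)_+$. If these numbers all vanish, choose any leaf.
2. *Pull.* Submit the actions along this draft as one batch.
3. *Cut.* Read the real outcomes in order until the first jump. If it occurs at node $s$, append $s$ and that real jump to the simulated history. If there is no jump, let $s$ be the leaf and append it.
4. *Repay.* Replace $Z$ by $Z'=Z-\xi(s)+\sum_j\xi_{s_j}(y_j')$. Here $y_j'$ are the real outcomes at the strict ancestors $s_j$ of $s$.

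These rules do not involve $\theta$.

**Lemma A.2.** *Suppose that $Z\sim\gamma^\theta$. The joint law of the appended segment and $Z'$ is within $5\cdot3^{-D}$ in $L^1$ of the product of the true segment law and $\gamma^\theta$.*

**Proof.** Put $\delta=3^{-D}$. Multiplying $\pi$ by $e^{z_\theta}$ does not change the sampling rule, and gives
$$\pi^\theta(s,z)=Q_\theta(s)\,\gamma_s^\theta(z-\xi(s)).$$
At each internal node,
$$\sum_y\pi^\theta(sy,z)=\pi^\theta(s,z)-Q_\theta(s)\,e_s^\theta(z-\xi(s)).\tag{A.5}$$
By Lemma A.1, $\sum_{s\text{ internal}}Q_\theta(s)\|e_s^\theta\|_1\le\delta$, and the negative parts of $\pi^\theta$ at the leaves have total mass at most $\delta$. Therefore
$$\Big\|\gamma^\theta-\sum_{s\text{ leaf}}\pi^\theta(s,\cdot)_+\Big\|_1\le2\delta.$$

Let $p(s,\cdot)$ be the actual density of $Z$ on the event that the draft passes through $s$. At the leaves, $p$ is obtained by rescaling $\pi^\theta_+$, for each $z$, to have sum $\gamma^\theta(z)$. Hence
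$$\sum_{s\text{ leaf}}\|p(s,\cdot)-\pi^\theta(s,\cdot)\|_1\le3\delta.$$

Let $\kappa(s)$ be the probability that a draft passing through $s$ is cut at $s$. It depends neither on $Z$ nor on the rest of the draft, and it sums to one along every root-to-leaf path. By (A.5), the error at an internal node is at most the sum of the leaf errors and the $Q_\theta$-weighted defects in its subtree. Consequently,
$$\sum_s\kappa(s)\,\|p(s,\cdot)-\pi^\theta(s,\cdot)\|_1\le4\delta.$$

Given a cut at $s$, the real outcomes $y_j'$ are independent with laws $Q_{\theta,s_j}$. They are also independent of $Z$ and of the jump, and the jump has its true conditional law. If we replace $p$ by $\pi^\theta$, the density of $Z'$ on the event of a cut at $s$ becomes
$$\kappa(s)\,Q_\theta(s)\,M_{s_1}^\theta\cdots M_{s_n}^\theta\gamma_s^\theta.$$
Each $M^\theta$ is an $L^1$ contraction. Telescoping the defects gives $\|M_{s_1}^\theta\cdots M_{s_n}^\theta\gamma_s^\theta-\gamma^\theta\|_1\le\delta$.

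Finally, $\kappa(s)Q_\theta(s)$ is exactly the probability that the small observations of the true segment form the sequence $s$. These probabilities sum to one, so the total error is at most $5\delta$. ∎

### A.4 Finishing the proof

The simulator generates segments in order. It fails if no model survives, or if it is about to exceed $2J/\alpha$ batches or $(1+\alpha)t$ pulls.

First ignore the limit on pulls. Stop both the simulator and the target after $2J/\alpha$ segments, or when $\theta$ ceases to survive. Applying Lemma A.2 once per segment, their histories differ in total variation by at most
$$\alpha+\frac{2J}\alpha\cdot5\cdot3^{-D}\le2\alpha$$
for large $C_2$.

Unread pulls occur only in short segments, with at most $B-1$ in each. A regular simulated history therefore costs at most $t+J(B-1)\le(1+\alpha)t$ pulls and triggers no failure. The target's history is regular with probability at least $1-2\alpha$, so the total error is $O(\alpha)$.

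The number of batches is at most $2J/\alpha=O(\alpha^{-4}N\log^3(N/\alpha))$. By construction, the outcomes that are read belong exactly to the actions in the output history. This proves Theorem 2.4. ∎
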